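# ONE BOOKING POLICY FOR EVERY LEVEL OF CONSTANT RISK AVERSION: NETWORK REVENUE MANAGEMENT WITH STATIONARY POISSON DEMAND

Claude

*Autonomous unpublished manuscript*

We study a fixed network with finitely many fare classes and stationary Poisson demand, with capacities and mean demands scaled by $k$. We construct one policy whose certainty equivalent is within $O(\log k)$ of a clairvoyant's for every concave exponential utility, uniformly in the coefficient of risk aversion. The loss is $O(1)$ when the coefficient is below a fixed threshold, which includes the risk-neutral case. No nondegeneracy is assumed. The same policy is within $O(\log k)$ of the best worst-case expected revenue over every relative-entropy ball around the Poisson model. Examples show that the logarithm cannot be removed, that the guarantee does not extend to all concave utilities, and that LP allocations can lose a constant fraction of the certainty equivalent however often they are updated. For piecewise constant arrival rates and a fixed positive coefficient, we also determine the optimal certainty equivalent to within $O(\log k)$.

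## 1. INTRODUCTION

Booking policies are usually derived from a simple model and then used under conditions that the model does not capture. Cooper (2002) examined the allocation policy of the deterministic linear program (LP) with this in mind. He allowed demand to be a general point process, and he studied the distribution of revenue as well as its mean. He proved asymptotic optimality whenever normalized demand concentrates at its forecast, complementing Gallego and van Ryzin (1997) and Talluri and van Ryzin (1998). He also showed that re-solving the LP can be harmful, and he asked how policies ought to be updated.

For expected revenue under a correct Poisson model, or its discrete analog, that question has been answered. Reiman and Wang (2008) reduced the loss to $o(\sqrt k)$, and Jasin and Kumar (2012) obtained a bounded loss for nondegenerate problems. Arlotto and Gurvich (2019) removed the nondegeneracy condition for one resource. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) did so for networks.

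These guarantees do not cover a seller who cares about the lower tail of revenue, or one who distrusts the forecast. A fixed exponential utility is governed by exponentially unlikely outcomes, which neither a mean nor a weak limit detects. Risk-averse models have been studied mainly for a single resource; see Feng and Xiao (1999), Barz and Waldmann (2007), Levin et al. (2008), and the survey of Gönsch (2017). Lim and Shanthikumar (2007) showed, for pricing, that exponential utility is equivalent to robustness measured by relative entropy. Perakis and Roels (2010) designed robust open-loop network controls for polyhedral uncertainty sets. In these works the policy is tailored to a given utility or uncertainty set. We know of no earlier bound on the loss against a clairvoyant for a network with exponential utility.

Our main result, Proposition 2, shows that under stationary Poisson demand almost nothing is gained by such tailoring. One policy is within $O(\log k)$ of the clairvoyant for all concave exponential utilities at once, and it retains a bounded loss in expected revenue. It is therefore also nearly optimal for logarithmic and concave power utilities, and for every radius of a relative-entropy ball. Such balls contain demand processes that are neither stationary nor Markovian. The optimal certainty equivalent is given, to first order, by a nonconvex variant of the dual LP.

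The policy re-solves the LP while demand looks as expected, and it switches to bid prices if demand does not. The first part uses the thresholds of Arlotto and Gurvich (2019) and Bumpensanti and Wang (2020), and its analysis adapts the coupling of Vera and Banerjee (2021). The switch uses the statistic of Page (1954), in the spirit of Bubeck and Slivkins (2012). The bid prices come from regularized learning in the dual, as in Agrawal and Devanur (2015) and Balseiro et al. (2023), with a weight tuned as in de Rooij et al. (2014).

The new ingredient concerns the second-order cost of learning, which ordinarily leads to a loss of order $\sqrt k$. Our regularizer has a nearly singular curvature, of the type used by Ghai et al. (2020), at every vertex of the dual problem. The cost of learning is then proportional to the distance from a vertex value. A risk-averse seller values a bid price that lies between vertices above the corresponding lottery over vertices, and this risk premium is at least proportional to the same distance. The premium pays for the learning.

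Section 2 gives the model, §3 defines the policy, and §4 proves the main result. Section 5 shows that it is sharp, §6 treats time-varying rates, and §7 concludes.

## 2. PROBLEM FORMULATION

There are $m$ resources and $n$ classes. A class $j$ sale earns $f_j>0$ and consumes the column $A_j\ne0$ of a nonnegative matrix $A=(a_{ij})$. In the $k$th problem, for an integer $k\ge2$, the capacity is $kc$ with $c>0$, and the horizon is $(0,k]$. The demands $D_j(\cdot)$ are independent Poisson processes with rates $\mu_j>0$.

A policy accepts or rejects each request without knowledge of the future and without exceeding capacity. It may randomize. We write $N(t)$ for cumulative sales, $R(t)=f\cdot N(t)$ for revenue, $z(t)=kc-AN(t)$ for remaining capacity, and $\mathcal F_t$ for the history. The symbol $|\cdot|$ denotes the maximum norm. The letter $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $A,f,c,\mu$.

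For $z,d\ge0$, let
$$\mathrm{LP}(z,d)=\max\{f\cdot x: Ax\le z,\ 0\le x\le d\},$$
and put $\beta=\mathrm{LP}(c,\mu)$. On every path, the hindsight revenue $R^H=\mathrm{LP}(kc,D(k))$ bounds the revenue of every policy, even a clairvoyant one.

For $\theta>0$, the exponential utility and its certainty equivalent are
$$u_\theta(x)=\frac{1-e^{-\theta x}}{\theta},\qquad \mathrm{CE}_\theta(X)=-\frac1\theta\log Ee^{-\theta X}.$$
We set $u_0(x)=x$ and $\mathrm{CE}_0(X)=EX$. Both quantities are nonincreasing in $\theta$.

For a vector $p$ of bid prices, define
$$w_j(p)=(f_j-A_j\cdot p)^+,\qquad g_\theta(p)=\sum_j\mu_ju_\theta(w_j(p)).$$
The risk-averse counterpart of $\beta$ will be
$$\beta_\theta=\min_{p\ge0}\{p\cdot c+g_\theta(p)\}.\tag{1}$$
This has the form of Hopf's formula for a Hamilton–Jacobi equation (Bardi and Evans 1984), although we do not use that theory.

Let $\bar p=\max\{f_j/a_{ij}:a_{ij}>0\}$ and $B=[0,\bar p]^m$. Lowering a coordinate of $p$ that exceeds $\bar p$ to $\bar p$ leaves $w(p)$ unchanged, so we may restrict $p$ to $B$. The hyperplanes $A_j\cdot p=f_j$ cut $B$ into finitely many polytopes, which we call cells. Let $V$ be the set of their vertices. On each cell, $w$ is affine and $g_\theta$ is concave. Hence the minimum in (1) is attained in $V$, and LP duality gives
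$$\mathrm{LP}(z,d)=\min_{v\in V}\{v\cdot z+w(v)\cdot d\}.\tag{2}$$

**LEMMA 1.** *For $\theta>0$,*
$$k\beta_\theta-\theta^{-1}\log\#V\le \mathrm{CE}_\theta(R^H)\le k\beta_\theta.$$

PROOF. Put $\Lambda_v=kv\cdot c+w(v)\cdot D(k)$. By (2), $e^{-\theta R^H}=\max_{v\in V} e^{-\theta\Lambda_v}$. Also, $Ee^{-\theta\Lambda_v}=e^{-\theta k(v\cdot c+g_\theta(v))}$. The maximum lies between any one term and the sum of all terms. □

We will use the following sensitivity theorem (Schrijver 1986, Theorem 10.5). There is a constant $\Gamma\ge1$, depending only on $A$, such that for each optimal solution $x$ of $\mathrm{LP}(z,d)$, some optimal solution $x'$ of $\mathrm{LP}(z',d')$ satisfies
$$|x-x'|\le\Gamma\max\{|z-z'|,|d-d'|\}.\tag{3}$$

## 3. THE POLICY

We first describe the bid-price part, which we call the *pacing rule*. Its inputs are a horizon $(0,T]$, a number $\delta\in(0,1/2]$, and a convex function $h$ on $B$. We require a subdivision of $B$ into finitely many polytopes on each of which $h$ and $w$ are affine. Let $V'$ be its vertex set. Until §6 we need only $h(p)=p\cdot z$, where $z$ is the available capacity, and then $V'=V$.

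Let $Y_j=\{f_j\}\cup\{A_j\cdot v:v\in V'\}$, and let $\Delta_j(b)$ be the distance from the real number $b$ to $Y_j$. Define convex functions $\psi_j\ge0$ by
$$\psi_j(0)=\psi_j'(0)=0,\qquad \psi_j''(b)=\frac1{\delta+\Delta_j(b)}.$$
Put $\psi(p)=\sum_j\psi_j(A_j\cdot p)$ and $\Psi=\max_B\psi$. Integrating the bound $\psi_j''(b)\le\sum_{y\in Y_j}(\delta+|b-y|)^{-1}$ twice gives
$$\Psi\le C\log(1/\delta),\tag{4}$$
with $C$ depending only on $A,f,V'$.

The rule maintains tentative sales $\tilde N(t)$ and a weight $K(t)$, with $\tilde N(0)=0$ and $K(0)=8$. Let
$$F_t(p)=\frac tT\,h(p)-p\cdot A\tilde N(t)+K(t)\psi(p).$$
The bid-price vector $p_t$ is the minimizer of $F_{t-}$ over $B$ with least Euclidean norm. A class $j$ request at time $t$ is tentatively accepted if and only if $w_j(p_t)\ge\delta$. In that event $K$ increases by $\ell/\Psi$, where
$$\ell=\frac{2\Delta_j(A_j\cdot p_t)}{K(t-)}$$
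is called the *charge*. A tentatively accepted request is actually sold if capacity permits.

We next fix an optimal solution $x^*$ of $\mathrm{LP}(c,\mu)$. Consider the vertices that attain the minimum in (2) at $(c,\mu)$.

- If one of them has $w(v)\ne0$, set $\chi=1$ and choose any optimal $x^*$. In this case $\beta_\theta<\beta$ for every $\theta>0$.
- Otherwise set $\chi=0$. By (2), $\mathrm{LP}(c,(1-\zeta)\mu)=\beta$ for small $\zeta>0$, so we may choose $x^*$ with $x_j^*<\mu_j$ for all $j$.

Let $\kappa$ be half the smallest positive number among the $x_j^*$ and the $\mu_j-x_j^*$. Note that $\mu_j\ge2\kappa$ for all $j$.

The *re-solving rule* treats a class $j$ request at time $t$ as follows. Put $s=k-t$. Let $y$ be an optimal solution of $\mathrm{LP}(z(t-),s\mu)$ that minimizes $|y-sx^*|$, with ties broken lexicographically. Subject to capacity:

1. If $y_j>(\mu_j-\kappa)s$, accept.
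2. If $y_j<\kappa s$, reject.
3. Otherwise, accept if and only if $N_j(t-)<tx_j^*$.

Finally, given $\varepsilon>0$ and $M\ge2$, put $L=M\log k$ and
$$Z(t)=\sup_{0\le t'\le t}\{|D(t)-D(t')-(t-t')\mu|-\varepsilon(t-t')\},\qquad \sigma=k\wedge\inf\{t:Z(t)\ge L\}.$$
We have $L\ge1$. Upward jumps of $Z$ are at most one, so $Z(t)\le L+1$ for $t\le\sigma$.

The policy $\pi^*$ follows the re-solving rule on $(0,\sigma]$. If $\sigma<k$, it then starts the pacing rule with
$$T=k-\sigma,\qquad h(p)=p\cdot z(\sigma),\qquad \delta=\Big(2+k\sum_j\mu_j\Big)^{-1}.$$
We denote its total revenue by $R^*$. The policy is deterministic and does not depend on $\theta$.

## 4. ASYMPTOTIC RESULTS

We begin with the pacing rule. The next two lemmas bound the cost of a sale and the risk premium in terms of the same distance $\Delta_j$.

**LEMMA 2.** *Let $F$ be the sum of a convex function and $K\psi$, where $K\ge1$. Suppose that $p$ minimizes $F$ over $B$, and put $b=A_j\cdot p$. Then*
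$$\min_{q\in B}\{F(q)-A_j\cdot q\}\ge F(p)-b-\frac{2(\delta+\Delta_j(b))}K.$$

PROOF. Let $\varphi(x)=\psi_j(b+x)-\psi_j(b)-x\psi_j'(b)\ge0$. The function $q\mapsto F(q)-K\varphi(A_j\cdot(q-p))$ is convex, and it has the same directional derivatives at $p$ as $F$. It is therefore minimized at $p$. So the left side is at least
$$F(p)-b-\sup_x\{x-K\varphi(x)\}.$$
Put $r=\delta+\Delta_j(b)$. Since $\Delta_j$ is 1-Lipschitz, $\varphi'(x)\ge\log(1+x/r)$ for $x\ge0$. Thus $x-K\varphi(x)$ decreases beyond $r(e^{1/K}-1)\le2r/K$, and it never exceeds $x$. □

**LEMMA 3.** *There is $\gamma>0$, depending only on $A,f,V'$, with the following property. Let $v$ be a random vertex of one polytope of the subdivision, and let $p=Ev$. If $w_j(p)>0$, then for all $\theta>0$,*
$$\mathrm{CE}_\theta(w_j(v))\le w_j(p)-\gamma(\theta\wedge1)\Delta_j(A_j\cdot p).$$

PROOF. The variable $\xi=w_j(v)$ has mean $\bar\xi=f_j-A_j\cdot p$. Its values lie in $W=\{f_j-y:y\in Y_j,\ y\le f_j\}$. If $\bar\xi\in W$, then $\Delta_j(A_j\cdot p)=0$ and the claim is Jensen's inequality.

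Otherwise $\bar\xi$ lies between consecutive points $\xi_-<\xi_+$ of $W$. Let $\omega$ be the smallest gap between distinct points of any one of the sets $Y_1,\dots,Y_n$. Because $(\xi-\xi_-)(\xi-\xi_+)\ge0$,
$$\operatorname{Var}\xi\ge(\bar\xi-\xi_-)(\xi_+-\bar\xi)\ge\tfrac12\omega\Delta_j(A_j\cdot p).$$
For $\theta\le1$, the second derivative of $\log Ee^{-\theta\xi}$ is the variance of $\xi$ under a tilted law whose density is at least $e^{-|f|}$. It is therefore at least $e^{-|f|}\operatorname{Var}\xi$. Integrating twice proves the claim with $\gamma=\omega e^{-|f|}/4$. For $\theta>1$, use monotonicity in $\theta$. □

**PROPOSITION 1.** *Suppose that demand is stationary Poisson with rates $\mu_j\ge0$, and that $\delta T\sum_j\mu_j\le1$. Under the pacing rule, let*
$$X=f\cdot\tilde N(T)+\min_{p\in B}\{h(p)-p\cdot A\tilde N(T)\}.$$
*Then for every $\theta>0$,*
$$\mathrm{CE}_\theta(X)\ge\min_{p\in B}\{h(p)+Tg_\theta(p)\}-\frac{C\log(1/\delta)}{\theta\wedge1},$$
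*where $C$ depends only on $A,f,V'$.*

PROOF. Let $\Phi(t)=\min_BF_t$, so that $\Phi(0)=0$. Between tentative acceptances, $\Phi$ is a minimum of affine functions of $t$ with bounded slopes. Hence it is Lipschitz there, with derivative $h(p_t)/T$ almost everywhere.

At a tentative acceptance of class $j$, Lemma 2 shows that $\Phi$ falls by at most $A_j\cdot p_t+\ell+\delta/4$. The accompanying increase of $K$ cannot lower $\Phi$. At the end of the horizon,
$$f\cdot\tilde N(T)+\Phi(T)\le X+K(T)\Psi=X+8\Psi+\sum\ell.$$
Together, these facts give
$$X\ge\frac1T\int_0^Th(p_t)\,dt+\sum\big(w_j(p_t)-2\ell-\delta/4\big)-8\Psi,\tag{5}$$
where the sums run over tentative acceptances.

Fix $\theta$, and put $K_\theta=4/(\gamma(\theta\wedge1))$. Each charge is at most $|f|$ and raises $K$ by $\ell/\Psi$. So the charges incurred while $K(t-)<K_\theta$ total at most $\Psi K_\theta+|f|$.

To account for the other charges, define bounded predictable processes $r_j$. Set $r_j(t)=0$ when $w_j(p_t)<\delta$, and otherwise set
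$$r_j(t)=w_j(p_t)-\frac\delta4-\frac{4\Delta_j(A_j\cdot p_t)}{K(t-)}\,1\big(K(t-)\ge K_\theta\big).$$
In the latter case $\Delta_j(A_j\cdot p_t)\le w_j(p_t)$, because $f_j\in Y_j$. Since $K\ge8$, we always have $r_j(t)\ge0$. By (4) and (5),
$$X\ge\frac1T\int_0^Th(p_t)\,dt+\sum_j\int_0^Tr_j(t)\,D_j(dt)-\frac{C\log(1/\delta)}{\theta\wedge1}.\tag{6}$$

For a fixed path and time, write $p_t$ as the mean of a random vertex $v$ of a polytope that contains it. Then $r_j(t)+\delta\ge\mathrm{CE}_\theta(w_j(v))$, where only $v$ is random. This follows from Lemma 3 if $w_j(p_t)\ge\delta$, and from Jensen's inequality otherwise. The function $u_\theta$ is increasing and 1-Lipschitz on $[0,\infty)$, so
$$u_\theta(r_j(t))\ge Eu_\theta(w_j(v))-\delta.$$
Also $h(p_t)=Eh(v)$. Consequently,
$$h(p_t)+T\sum_j\mu_ju_\theta(r_j(t))\ge\min_{p\in B}\{h(p)+Tg_\theta(p)\}-1.\tag{7}$$

The exponential martingale for Poisson integrals of bounded predictable processes (Brémaud 1981) gives
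$$E\exp\Big(-\theta\sum_j\int_0^Tr_j(t)\,D_j(dt)+\theta\int_0^T\sum_j\mu_ju_\theta(r_j(t))\,dt\Big)=1.$$
Average (7) over $t$, substitute it into (6), and apply this identity to bound $Ee^{-\theta X}$. □

We now pass from tentative sales to actual sales.

**LEMMA 4.** *Start with capacity $z\ge0$, and sell to each tentatively accepted request that fits. With $\bar a=\max a_{ij}$, the total sales $N$ satisfy*
$$f\cdot N\ge f\cdot\tilde N+\min_{p\in B}p\cdot(z-A\tilde N)-m\bar p\bar a.$$

PROOF. Assign each tentatively accepted request that does not fit to a resource $i$ that blocks it. Its fare is at most $\bar pa_{ij}$. If any request is assigned to $i$, then $(AN)_i>z_i-\bar a$. The requests assigned to $i$ therefore ask for at most $(A\tilde N-z)_i^++\bar a$ units of that resource. Multiply by $\bar p$ and sum over $i$. □

Define
$$X_\theta=R(\sigma)+\min_{v\in V}\{v\cdot z(\sigma)+(k-\sigma)g_\theta(v)\}.$$
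When $\sigma=k$, this equals $R^*$. Proposition 1, Lemma 4, and the strong Markov property give
$$E\big(e^{-\theta R^*}\mid\mathcal F_\sigma\big)\le k^{C_0\max\{1,\theta\}}\,e^{-\theta X_\theta}\qquad(\theta>0).\tag{8}$$

The next two lemmas concern the re-solving rule and hold on every path. Put $\eta=\kappa/(4\Gamma)$ and assume that $\varepsilon\le\eta$. The constant $C_0$ above and the constants in these two lemmas do not depend on $\varepsilon$ or $M$.

**LEMMA 5.** *If $d\ge0$ and $|d-(k-\sigma)\mu|\le\eta(k-\sigma)$, then*
$$R(\sigma)+\mathrm{LP}(z(\sigma),d)\ge\mathrm{LP}(kc,D(\sigma)+d)-C_1(1+Z(\sigma)).$$

PROOF. Write $Z=Z(\sigma)$. We bound the total decrease on $[0,\sigma]$ of
$$J(t)=R(t)+\mathrm{LP}(z(t),D(\sigma)-D(t)+d),$$
which changes only at requests. Consider a class $j$ request at time $t$. Put $s=k-t$ and $d'=D(\sigma)-D(t-)+d$. Then $|d'-s\mu|\le\eta s+Z+1$. By (3), $\mathrm{LP}(z(t-),d')$ has an optimal solution $x$ such that
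$$\max\{|x-y|,\ |d'-s\mu|\}\le\kappa s/4+\Gamma(Z+1).$$

Suppose that $s\ge s_0\equiv(4\Gamma(Z+1)+2)/\kappa$. If the rule calls for acceptance, then $y_j\ge\kappa s$, so $x_j\ge1$. The request therefore fits, and lowering $x_j$ by one gives a feasible solution after the sale. If the rule calls for rejection, then $y_j\le(\mu_j-\kappa)s$, so $x_j\le d_j'-1$ and $x$ remains feasible. In neither case does $J$ decrease.

At most $n((|\mu|+\eta)s_0+Z)$ requests in $(0,\sigma]$ have $s<s_0$. By (2), each lowers $J$ by at most a constant. □

**LEMMA 6.** *For every $\theta>0$,*
$$X_\theta\ge\sigma\beta+(k-\sigma)\beta_\theta-C_2(\chi\varepsilon\sigma+L).$$

PROOF. Since $z(\sigma)\ge(k-\sigma)c-A(N(\sigma)-\sigma x^*)$, it suffices to show that
$$|N(\sigma)-\sigma x^*|\le C(\chi\varepsilon\sigma+L).\tag{9}$$

Call a request *regular* if $|y-sx^*|<\kappa s$ and $\kappa s\ge1$. A regular class $j$ request is rejected if $x_j^*=0$, is accepted if $x_j^*=\mu_j$, and falls under step 3 of the rule otherwise. In the last two cases $y_j\ge1$, so the request fits.

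Suppose that $t\le\sigma$ and that all requests up to $t$ are regular. We claim that
$$|N(t)-tx^*|\le\chi\varepsilon t+L+1.\tag{10}$$
This is clear for classes with $x_j^*=0$. If $x_j^*=\mu_j$, then $\chi=1$, and the bound follows from $Z(t)\le L+1$. For any other class, step 3 gives $N_j(t)\le tx_j^*+1$. Let $t_0$ be its last rejection time up to $t$, or zero if there is none. Then $N_j(t_0)\ge t_0x_j^*$, and
$$N_j(t)=N_j(t_0)+D_j(t)-D_j(t_0)\ge t_0x_j^*+(\mu_j-\varepsilon)(t-t_0)-L-1\ge tx_j^*-L-1.$$
This proves (10). It also proves (9) if every request up to $\sigma$ is regular.

Otherwise let $t_1\le\sigma$ be the time of the first irregular request, and put $s=k-t_1$. The vector $sx^*$ is optimal for $\mathrm{LP}(kc-t_1Ax^*,s\mu)$, since adding $t_1x^*$ to a better solution would improve on $k\beta$. By (3), $|y-sx^*|\le C|N(t_1-)-t_1x^*|$. Irregularity and (10) then give $s\le C(\chi\varepsilon t_1+L)$. During $[t_1,\sigma]$, each coordinate of $N(t)-tx^*$ changes by at most $(2|\mu|+\eta)s+L+2$. This proves (9). □

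We can now prove the main result.

**PROPOSITION 2.** *In the model of §2, there are positive constants $\varepsilon,M,\theta_0,C$, depending only on $A,f,c,\mu$, such that for all $k\ge2$ the policy $\pi^*$ satisfies*

(i) $\mathrm{CE}_\theta(R^*)\ge\mathrm{CE}_\theta(R^H)-C\log k$ *for every* $\theta\ge0$*, and*

(ii) $\mathrm{CE}_\theta(R^*)\ge\mathrm{CE}_\theta(R^H)-C$ *for every* $\theta\in[0,\theta_0]$.

*In particular, for fixed $\theta>0$ the optimal certainty equivalent is $k\beta_\theta-O(\log k)$.*

PROOF. Let $\bar g=\max_j\mu_jf_j$, and choose the constants in the following order.

- Put $\theta_1=1\wedge(\eta/\bar g)$.
- Take $\varepsilon\in(0,\eta]$ with $C_2\chi\varepsilon\le\beta-\beta_{\theta_1}$. This is possible by the definition of $\chi$.
- Put $\alpha=1\wedge(\varepsilon/(2|\mu|))$ and $M=2(C_0+4)/\alpha$.
- Put $\theta_0=\min\{\theta_1,\ \varepsilon/(2\bar g),\ 1/(3C_1M),\ \alpha/(2C_1)\}$.

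*Case 1: $\theta\ge\theta_1$.* Since $\beta_\theta\le\beta_{\theta_1}$, Lemma 6 gives $X_\theta\ge k\beta_\theta-C_2L$. By (8),
$$\mathrm{CE}_\theta(R^*)\ge k\beta_\theta-C_2L-(C_0/\theta_1)\log k.$$
Lemma 1 now gives (i).

*Case 2: $\theta_0\le\theta\le\theta_1$.* We derive a bound that holds for all $\theta\in(0,\theta_1]$. Put $s=k-\sigma$, let $v$ attain the minimum in the definition of $X_\theta$, and set $d_j=s\mu_je^{-\theta w_j(v)}$. Then $|d-s\mu|\le\eta s$. The tangent-line inequality for the concave function $u_\theta$ gives
$$sg_\theta(v')-w(v')\cdot d\le sg_\theta(v)-w(v)\cdot d\qquad(v'\in V).$$
Using this with (2), Lemma 5, and $1+Z(\sigma)\le3L$, we obtain
$$\begin{aligned}
X_\theta&\ge R(\sigma)+\mathrm{LP}(z(\sigma),d)+sg_\theta(v)-w(v)\cdot d\\
&\ge\mathrm{LP}(kc,D(\sigma)+d)+sg_\theta(v)-w(v)\cdot d-3C_1L\\
&\ge\min_{v'\in V}\{kv'\cdot c+w(v')\cdot D(\sigma)+sg_\theta(v')\}-3C_1L.
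\end{aligned}$$
The expression in braces is $-\theta^{-1}\log E(e^{-\theta\Lambda_{v'}}\mid\mathcal F_\sigma)$. Hence (8) yields
$$E(e^{-\theta R^*}\mid\mathcal F_\sigma)\le k^{C_0}e^{3\theta C_1L}\sum_{v\in V}E(e^{-\theta\Lambda_v}\mid\mathcal F_\sigma).\tag{11}$$
Taking expectations gives
$$\mathrm{CE}_\theta(R^*)\ge k\beta_\theta-3C_1L-\theta^{-1}(C_0\log k+\log\#V).$$
This proves (i) for $\theta_0\le\theta\le\theta_1$.

*Case 3: $0\le\theta\le\theta_0$.* It remains to prove (ii), which implies (i) in this range. First let $\theta>0$. Let $P_v$ be the probability law with density proportional to $e^{-\theta\Lambda_v}$. Under $P_v$, demand is Poisson with rates $\mu_j'=\mu_je^{-\theta w_j(v)}\in[\mu_j-\varepsilon/2,\mu_j]$. Since $e^{\pm\alpha}-1\le\pm\alpha+\alpha^2$,
$$\mu_j'(e^{\pm\alpha}-1)\mp\alpha\mu_j-\alpha\varepsilon\le0.$$
So the processes $\exp(\pm\alpha(D_j(t)-\mu_jt)-\alpha\varepsilon t)$ are $P_v$-supermartingales. For $i=0,\dots,k-1$, put
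$$Z_i=\sup_{i\le t\le k}\{|D(t)-D(i)-(t-i)\mu|-\varepsilon(t-i)\}.$$
The maximal inequality gives $P_v(Z_i\ge x)\le2ne^{-\alpha x}$. By time reversal, $Z(k)$ satisfies the same bound. The triangle inequality, with $i=\lfloor t'\rfloor$, gives $\sup_tZ(t)\le2\max_iZ_i+2\varepsilon$. Therefore
$$P_v(\sigma<k)\le Cke^{-\alpha L/2}=Ck^{-C_0-3}.$$
We have $e^{3\theta C_1L}\le k$ and $Ee^{-\theta\Lambda_v}\le Ee^{-\theta R^H}$. Integrating (11) over $\{\sigma<k\}$ thus gives
$$E(e^{-\theta R^*};\sigma<k)\le Ck^{-2}\,Ee^{-\theta R^H}.\tag{12}$$

On $\{\sigma=k\}$, Lemma 5 with $d=0$ gives $R^*\ge R^H-\Xi$, where $\Xi=C_1(1+Z(k))$. On this event,
$$e^{-\theta R^*}\le e^{-\theta R^H}+\sum_{v\in V}e^{-\theta\Lambda_v}(e^{\theta\Xi}-1).$$
By convexity and the tail bound for $Z(k)$,
$$E_v(e^{\theta\Xi}-1)\le(\theta/\theta_0)E_ve^{\theta_0\Xi}\le C\theta.$$
Combining these bounds with (12), we find that
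$$Ee^{-\theta R^*}\le(1+C\theta+Ck^{-2})\,Ee^{-\theta R^H}.$$
This proves (ii) for $k^{-2}\le\theta\le\theta_0$.

Finally, $0\le R^H\le k\bar p\sum_ic_i$. This disposes of the finitely many $k$ with $k^{-2}>\theta_0$. By Hoeffding's lemma, it also gives $\mathrm{CE}_{k^{-2}}(R^H)\ge ER^H-C$. Hence, for $0\le\theta<k^{-2}\le\theta_0$,
$$\mathrm{CE}_\theta(R^*)\ge\mathrm{CE}_{k^{-2}}(R^*)\ge ER^H-C\ge\mathrm{CE}_\theta(R^H)-C.$$
The last assertion of the proposition follows from (i) and Lemma 1. □

Because one policy and one constant serve for all $\theta$, the result extends to two other families of objectives. The first is the mixed risk aversion of Caballé and Pomansky (1996), which includes logarithmic and concave power utilities.

**COROLLARY 1.** *In the model of §2, let $U$ be a utility on $(0,\infty)$ with $U'(x)=\int_{[0,\infty)}e^{-\theta x}\nu(d\theta)$ for a nonnegative measure $\nu$. For every initial wealth $x_0>0$,*
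$$EU(x_0+R^*+C\log k)\ge EU(x_0+R^H),$$
*where $C$ does not depend on $U$ or $x_0$.*

PROOF. For $x\ge0$, we have $U(x_0+x)=U(x_0)+\int e^{-\theta x_0}u_\theta(x)\,\nu(d\theta)$. Proposition 2(i) says that $Eu_\theta(R^*+C\log k)\ge Eu_\theta(R^H)$ for each $\theta$. Integrate over $\theta$. □

The second concerns a seller who doubts the Poisson law $P$. Let $\mathcal Q_\rho$ be the set of all laws $Q$ of the demand process whose relative entropy $E_Q\log(dQ/dP)$ is at most $\rho$. The radius may depend on $k$. For instance, a fixed percentage error in the rates corresponds to a radius proportional to $k$.

**COROLLARY 2.** *In the model of §2, for every $\rho\ge0$,*
$$\inf_{Q\in\mathcal Q_\rho}E_QR^*\ge\inf_{Q\in\mathcal Q_\rho}E_QR^H-C\log k,$$
*where $C$ does not depend on $\rho$.*

PROOF. For bounded $X$, relative-entropy duality (Ahmadi-Javid 2012) states that
$$\inf_{Q\in\mathcal Q_\rho}E_QX=\sup_{\theta>0}\{\mathrm{CE}_\theta(X)-\rho/\theta\}.$$
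Apply Proposition 2(i). □

Thus knowledge of $\rho$, of $Q$, and even of the demand path would raise the seller's worst-case expected revenue by only $O(\log k)$.

## 5. CAN ONE DO BETTER?

Both examples in this section have one resource, with $A=(1,1)$, $f=(2,1)$, and $\mu=(2,1)$. The first shows that the logarithm in Proposition 2(i) is necessary, even for a policy designed for a single $\theta$.

**Example 1.** Let $\theta=\log2$ and $c=1/\log2$. We claim that the revenue $R$ of every policy satisfies
$$\mathrm{CE}_\theta(R^H)-\mathrm{CE}_\theta(R)\ge\log_2(\sqrt k/6).\tag{13}$$
Here $V=\{0,1,2\}$, and $\theta(vc+g_\theta(v))=2$ at all three vertices. By Lemma 1, $E2^{-R^H}\le3e^{-2k}$.

Let $Y(t)=ct-D_1(t)-N_2(t)$. At time $k$,
$$R=kc+D_1(k)-[kc-N_1(k)-N_2(k)]-[D_1(k)-N_1(k)].$$
The two bracketed terms are nonnegative, and their difference is $Y(k)$. So $R\le kc+D_1(k)-|Y(k)|$. Tilting by $2^{-D_1(k)}$ gives
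$$E2^{-R}\ge e^{-2k}\,\tilde E\,2^{|Y(k)|},$$
where both classes arrive at rate one under $\tilde E$.

Let $\pi_t\in[0,1]$ be the predictable probability of accepting class 2, and put $W(t)=2^{Y(t)}+2^{-Y(t)}$. The process $Y$ grows at rate $c$ and jumps down by one at rate $1+\pi_t$. Hence the drift of $W$ is
$$\tfrac12(1-\pi_t)2^{Y(t)}+\pi_t2^{-Y(t)}\ge\frac1{2W(t)}.$$
By Jensen's inequality, $q(t)=\tilde EW(t)$ satisfies $q'\ge1/(2q)$ almost everywhere. Therefore $q(k)\ge\sqrt k$. Since $2^{|Y|}\ge W/2$, we get $E2^{-R}\ge e^{-2k}\sqrt k/2$, which proves (13).

The second example shows that re-solving alone does not suffice, and that Corollary 1 fails for the class of all nondecreasing concave utilities.

**Example 2.** Let $c=1$. Consider any policy that solves $\mathrm{LP}(z(t),(k-t)\mu)$ at time zero and at arbitrary later times, and that never accepts a class to which the latest solution allocates nothing. This includes both policies of Cooper (2002).

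While nothing has been sold and $t\le k/2$, the LP allocates nothing to class 2. Revenue is therefore zero if there are no class 1 requests at all and no class 2 requests after $k/2$. This event has probability $e^{-2.5k}$, so $\mathrm{CE}_2(R)\le1.25k$. On the other hand,
$$\beta_2=(1-e^{-4})+\tfrac12(1-e^{-2})>1.41.$$
At $\theta=2$, every such policy asymptotically loses more than 11% of the optimal certainty equivalent.

Now let $R$ be the revenue of an arbitrary policy, and put $\zeta=10^{-3}$. Let $R^1$ be the revenue from accepting only class 1, and $R^2$ the revenue from accepting all requests that fit. We claim that, for large $k$, at least one of the following holds:
$$E(2k-R-\zeta k)^+>E(2k-R^1)^+,\qquad E(4\zeta k-R-\zeta k)^+>E(4\zeta k-R^2)^+.\tag{14}$$
Chernoff bounds with parameters $\log2$ and $5$ show that the right sides are at most $2ke^{-0.3k}$ and $4\zeta ke^{-2.95k}$, respectively.

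Condition on there being no class 1 request before $k/10$, an event of probability $e^{-0.2k}$. Suppose that $N_2(k/10)\ge2\zeta k$ has conditional probability at least $1/2$. Since $R\le2k-N_2(k)$, the first left side in (14) is then at least $\zeta ke^{-0.2k}/2$.

In the opposite case, require also that no request arrive after $k/10$. This shows that $P(R<2\zeta k)\ge e^{-2.9k}/2$, so the second left side is at least $\zeta ke^{-2.9k}/2$. The claim follows.

Thus, even with a subsidy of $\zeta k$, no policy matches these two simple policies under both of the concave utilities $-(2k-x)^+$ and $-(4\zeta k-x)^+$.

## 6. DOES THE TIMING OF DEMAND MATTER?

For a risk-neutral seller, the first-order value depends only on total expected demand. We now show that timing matters under risk aversion, and we compute its effect.

Divide the horizon into phases $i=1,\dots,I$ of lengths $k\tau_i$. In phase $i$, demand is Poisson with constant rates $\mu^i\ge0$. Fix $\theta>0$, and let $g^i_\theta$ be $g_\theta$ with these rates. Write $\operatorname{vex}$ for the largest convex minorant on $B$, and define
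$$G_{I+1}=0,\qquad G_i=\operatorname{vex}(G_{i+1}+\tau_ig_\theta^i),\qquad \hat\beta_\theta=\min_{p\in B}\{p\cdot c+G_1(p)\}.$$

**PROPOSITION 3.** *In this model,*
$$k\hat\beta_\theta-C\log k\le\sup_\pi\mathrm{CE}_\theta(R^\pi)\le k\hat\beta_\theta,$$
*where $C$ may depend on $\theta$ and on the phases.*

PROOF. Suppose that $G_{i+1}$ is convex and piecewise affine. Take a common refinement of its pieces and the cells of §2. The function $G_{i+1}+\tau_ig^i_\theta$ is concave on each resulting polytope. Its largest convex minorant is therefore the lower convex hull of its values at finitely many vertices. By induction, every $G_i$ is convex and piecewise affine. These subdivisions do not depend on $k$.

For $z\in\mathbb R^m$, let $S_i(z)=\min_{p\in B}\{p\cdot z+kG_i(p)\}$. A function and its largest convex minorant have the same affine minorants, so
$$S_i(z)=\min_{p\in B}\{p\cdot z+kG_{i+1}(p)+k\tau_ig^i_\theta(p)\}.\tag{15}$$

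For the upper bound, suppose that a policy enters phase $i$ with capacity $z$. Let $N$ and $D$ be the sales and demand in that phase, and let $p$ attain the minimum in (15). Then
$$f\cdot N+S_{i+1}(z-AN)\le p\cdot z+kG_{i+1}(p)+w(p)\cdot D.$$
Given the past, the right side has certainty equivalent $S_i(z)$. Since $S_{I+1}(z)=0$ for $z\ge0$, iterated conditioning gives $\mathrm{CE}_\theta(R^\pi)\le S_1(kc)=k\hat\beta_\theta$.

For the lower bound, restart the pacing rule in each phase $i$ with
$$h(p)=p\cdot z+kG_{i+1}(p),\qquad \delta=\Big(2+k\sum_j\mu_j^i\Big)^{-1}.$$
Here $z$ is $kc$ less all earlier tentative consumption, and it may have negative entries. By Proposition 1 and (15), the conditional certainty equivalent of $f\cdot\tilde N+S_{i+1}(z-A\tilde N)$ in this phase is at least $S_i(z)-C\log k$. Iterate over the phases, and apply Lemma 4 once to the whole horizon. □

**Example 3.** Take Example 1, but let all class 2 demand occur in the first half of the horizon and all class 1 demand in the second. The total means are unchanged, so $\mathrm{CE}_\theta(R^H)=2k/\theta-O(1)$. Now $\theta G_2(p)=\tfrac34(2-p)$, and
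$$\theta\hat\beta_\theta=\min_{0\le p\le2}\Big\{p+\tfrac34(2-p)+(1-2^{p-1})^+\Big\}=\tfrac74.$$
When low fares arrive first, the best policy asymptotically attains $7/8$ of the clairvoyant's certainty equivalent. The stationarity assumption in Proposition 2 therefore cannot simply be dropped.

## 7. CONCLUSIONS

On a fixed network with stationary Poisson demand, a seller need not know her coefficient of exponential risk aversion, or the relative-entropy radius of her model error. One policy is within $O(\log k)$ of the clairvoyant for all of them, and its loss in expected revenue is bounded. The logarithmic order is best possible. With piecewise constant rates the clairvoyant can be out of reach, and the optimal value is given by iterated convex minorants.

Our constants depend on the network and can be large, as can the vertex set $V$. We have not addressed that dependence, nor customer choice. The policy in Proposition 3 depends on $\theta$, and we leave open which time-varying demands admit a single nearly optimal policy.
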